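# On the Matkowski–Nowak Theorem in Discounted Dynamic Programming: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Matkowski and Nowak (2011) proved that the Bellman equation of a discounted Markov decision process with unbounded returns has exactly one solution in a certain class of functions. Besides standard compactness and continuity conditions, they assume that the state space is an increasing union of sets on which the returns are bounded. Either these sets are invariant, or the state advances by at most one set per period and the returns obey a growth condition. We prove their theorem in full by summing the increments of value iteration. One argument covers both cases. It needs no Banach space, no invariant ball and no quoted fixed point theorem.

**Key words:** Markov decision process, Bellman equation, unbounded returns, local contraction, value iteration

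**JEL Classification Numbers:** C61, D90

## 1. Introduction

Since Blackwell (1965), the usual way to solve a discounted Bellman equation has been to find a complete space on which the Bellman operator is a contraction. The supremum norm does this when returns are bounded. Wessels (1977) and Boyd (1990) treated many unbounded models with weighted supremum norms. Rincón-Zapatero and Rodríguez-Palmero (2003) proposed to work instead with the suprema over an increasing sequence of sets, and introduced $k$-local contractions for this purpose.

Matkowski and Nowak (2011) corrected part of that theory and carried it over to stochastic models. Their main results are Propositions 3 and 4, in the numbering of the 2008 working paper, which we follow throughout. Their proof combines the local suprema into a complete norm and establishes separate contraction theorems for $k=0$ and $k=1$. It then rescales the return function, finds an invariant set in each case, and applies Banach's principle.

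Other routes are known. Martins-da-Rocha and Vailakis (2010) and Rincón-Zapatero (2019, 2024) gave general fixed point theorems for local contractions which avoid passing to a single norm. Jaśkiewicz and Nowak (2011) obtained a solution by value iteration under a growth condition on the positive part of the return. Kamihigashi (2014) treated deterministic models by order arguments.

This note proves the Matkowski–Nowak theorem, under its original assumptions, from the single inequality (2) below. Applied to the functions $T\mathbf 0$ and $\mathbf 0$, where $T$ is the Bellman operator, it gives existence. Applied to an arbitrary solution and $\mathbf 0$, it gives uniqueness.

The gain is one of economy, and the technique is classical. Bellman (1957, Chapter IV) already summed the increments of successive approximations over bounded regions. The closest recent argument is the proof of Theorem 2.5 in Rincón-Zapatero (2019), which contains the same series in an abstract setting. We show that for the present theorem the constructions surrounding this series can all be dropped. Remark 1 gives a detailed comparison.

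Section 2 contains an example, and Section 3 the summation argument. The main theorem is stated and proved in Section 4. Sections 5 and 6, which are not needed for that proof, treat the extensions and growth models considered by Matkowski and Nowak.

## 2. Local contractions: an example

Let $N=\{1,2,\dots\}$, and let $X$ be the union of nonempty sets $K_1\subset K_2\subset\cdots$. For a real function $v$ on $X$, put
$$\|v\|_j:=\sup_{x\in K_j}|v(x)|.$$
Call a set $F(X)$ of real functions on $X$ *admissible* if

- its members are bounded on every $K_j$;
- it contains the zero function $\mathbf 0$;
- it is closed under limits of sequences that converge uniformly on every $K_j$.

Fix $\beta\in(0,1)$ and $k\in\{0,1\}$. A mapping $T:F(X)\to F(X)$ is a *$k$-local contraction* if
$$\|Tv-Tw\|_j\le\beta\|v-w\|_{j+k}\qquad\text{for all } v,w\in F(X),\ j\in N. \tag{1}$$

**Example 1:** Let $X=N$ and $K_j=\{1,\dots,j\}$. On the set of all real functions on $X$, the mapping
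$$Tv(x)=\frac{\beta^{-x}}{x(x+1)}+\beta v(x+1)$$
is a 1-local contraction, and
$$T^n\mathbf 0(x)=\beta^{-x}\Big(\frac1x-\frac1{x+n}\Big).$$
These iterates converge to a fixed point, but not at a geometric rate. So their convergence does not come from contractivity in any norm for which point evaluations are continuous. What matters is that their increments are summable.

The fixed points of $T$ are the functions $\beta^{-x}(t+1/x)$ with $t$ real. Thus uniqueness requires that growth of order $\beta^{-x}$ be excluded. The next section shows that these two requirements are sufficient in general.

## 3. Fixed points by summation

**Proposition 1:** *Let $T$ be a $k$-local contraction of an admissible set $F(X)$, and suppose that*
$$R_j:=\sum_{n=0}^\infty\beta^n\|T\mathbf 0\|_{j+kn}<\infty\qquad\text{for all } j\in N.$$

*(i) The iterates $T^n\mathbf 0$ converge uniformly on every $K_j$ to a fixed point $v^*\in F(X)$, and $\|v^*\|_j\le R_j$.*

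*(ii) If $v\in F(X)$ is a fixed point and $\lim_n\beta^n\|v\|_{j+kn}=0$ for every $j$, then $v=v^*$.*

**Proof:** Iterating (1) gives
$$\|T^nv-T^n\mathbf 0\|_j\le\beta^n\|v\|_{j+kn},\qquad v\in F(X). \tag{2}$$
Take $v=T\mathbf 0$. By (2) and the Weierstrass test, the series
$$v^*:=\sum_{n=0}^\infty\big(T^{n+1}\mathbf 0-T^n\mathbf 0\big)$$
converges uniformly on every $K_j$, and $\|v^*\|_j\le R_j$. Its partial sums are the iterates $T^n\mathbf 0$, so $v^*\in F(X)$. By (1),
$$\|Tv^*-T^{n+1}\mathbf 0\|_j\le\beta\|v^*-T^n\mathbf 0\|_{j+k}\to0,$$
and therefore $Tv^*=v^*$.

If $v$ is as in (ii), then $T^nv=v$, and (2) says that $T^n\mathbf 0\to v$. Hence $v=v^*$. □

## 4. The model and the main theorem

The decision process is given by the following data.

**A1:** The states form a measurable space $(X,\Sigma)$, and every $K_j$ belongs to $\Sigma$.

**A2:** The actions available at $x$ form a nonempty compact subset $A(x)$ of a separable metric space $Y$. The set $A^{-1}(D):=\{x:A(x)\cap D\ne\emptyset\}$ is measurable whenever $D\subset Y$ is open. The graph $C:=\{(x,a):a\in A(x)\}$ carries the trace of the product $\sigma$-algebra.

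**A3:** The return $u$ is a measurable real function on $C$.

**A4:** The next state is drawn according to a transition probability $q$ from $C$ to $X$.

**A5:** Future returns are discounted by a factor $\beta\in(0,1)$.

When $X$ is a metric space, $A$ is called *continuous* if $A^{-1}$ takes open sets to open sets and closed sets to closed sets. We use two textbook facts. Both concern a single maximization and serve the same purpose when returns are bounded.

*Berge's theorem* (Berge, 1963; Aliprantis and Border, 2006, Lemma 17.30 and Theorem 17.31). If $A$ is as in **A2** and continuous, and $g$ is a continuous (upper semicontinuous) real function on $C$, then $x\mapsto\max_{a\in A(x)}g(x,a)$ is continuous (upper semicontinuous).

*Castaing's representation* (Aliprantis and Border, 2006, Corollary 18.14, applied in the completion of $Y$). Under **A2**, there are measurable maps $f_n:X\to Y$ such that $\{f_n(x):n\in N\}$ is a dense subset of $A(x)$ for every $x$.

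Let $M(X)$ be the set of measurable functions bounded on every $K_j$. Matkowski and Nowak impose one of two regularity conditions.

**C1:** $X$ is a metric space with its Borel $\sigma$-algebra. The sets $K_j$ are compact and their interiors cover $X$. Both $A$ and $u$ are continuous, and so is $(x,a)\mapsto\int v(y)\,q(dy|x,a)$ for every continuous $v$ with compact support.

**C2:** For each $x\in X$ and $D\in\Sigma$, both $u(x,\cdot)$ and $q(D|x,\cdot)$ are continuous on $A(x)$.

Under **C1**, let $F(X)$ be the set of all continuous real functions on $X$. Under **C2**, let $F(X)=M(X)$. Both sets are admissible, the first because the interiors of the $K_j$ cover $X$.

Given $c>1$ and an increasing unbounded sequence $m=\{m_j\}$ of positive numbers, put
$$\omega_j:=m_jc^j,\qquad F_m(X):=\Big\{v\in F(X):\sum_{j=1}^\infty\frac{\|v\|_j}{\omega_j}<\infty\Big\},$$
and define $M_m(X)$ from $M(X)$ in the same way. Let
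$$r_j:=\sup\{|u(x,a)|:x\in K_j,\ a\in A(x)\}.$$
Under **C1**, each $r_j$ is finite by Berge's theorem.

The two alternative hypotheses on the dynamics involve the condition
$$q(K_{j+k}|x,a)=1\qquad\text{for all } j\in N,\ x\in K_j,\ a\in A(x). \tag{3}$$

**D1:** Condition (3) holds with $k=0$.

**D2:** Condition (3) holds with $k=1$, the given $c$ and $m$ satisfy
$$\gamma:=c\beta\sup_{j}\frac{m_{j+1}}{m_j}<1,$$
and $|u(x,a)|\le h(x)$ on $C$ for some $h\in M_m(X)$.

In the metric case Matkowski and Nowak also take $h$ to be continuous, which we do not need. Note that **D2** gives $r_j\le\|h\|_j<\infty$.

The *Bellman equation* is $v=Tv$, where
$$Lv(x,a):=u(x,a)+\beta\int_Xv(y)\,q(dy|x,a),\qquad Tv(x):=\sup_{a\in A(x)}Lv(x,a). \tag{4}$$

**Lemma 1:** *Assume **A1–A5**, either **C1** or **C2**, condition (3), and $r_j<\infty$ for all $j$. Then $T$ is a $k$-local contraction of $F(X)$ into itself, and $\|T\mathbf 0\|_j\le r_j$. For $v\in F(X)$, the supremum in (4) is attained.*

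**Proof:** Let $v,w\in F(X)$ and $x\in K_j$. By (3), the integral in (4) involves only the values of $v$ on $K_{j+k}$. So it is finite, and
$$|Lv(x,a)-Lw(x,a)|\le\beta\|v-w\|_{j+k},\qquad |L\mathbf 0(x,a)|\le r_j.$$
Taking suprema over $a$ shows that $\|T\mathbf 0\|_j\le r_j$, that $Tv$ is bounded on $K_j$, and that (1) holds. It remains to check regularity.

Assume **C1** and fix $j$. By compactness, $K_{j+k}\subset\operatorname{Int}K_i$ for some $i$. Choose a continuous $\chi:X\to[0,1]$ equal to $1$ on $K_{j+k}$ and to $0$ outside $K_i$. Then $L(\chi v)$ is continuous and agrees with $Lv$ for $x\in K_j$. Since the interiors of the $K_j$ cover $X$, the function $Lv$ is continuous on $C$. By Berge's theorem, $Tv$ is continuous.

Assume **C2**, and let $\chi$ be the indicator of $K_{j+k}$. Then $\chi v$ is a uniform limit of simple functions, so $L(\chi v)$ is measurable on $C$ and continuous in $a$. It agrees with $Lv$ for $x\in K_j$, and $j$ is arbitrary, so $Lv$ has the same two properties. Hence $Tv(x)=\sup_nLv(x,f_n(x))$ is measurable.

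In both cases $Lv(x,\cdot)$ is continuous on the compact set $A(x)$, so it attains its supremum. □

Part (a) of the next theorem contains Proposition 3 of Matkowski and Nowak, which asserts uniqueness in $F_m(X)$. Part (b) is their Proposition 4.

**Theorem 1:** *Assume **A1–A5** and either **C1** or **C2**.*

*(a) Suppose that **D1** holds and that every $r_j$ is finite, as is automatic under **C1**. Then the Bellman equation has exactly one solution in $F(X)$. This solution lies in $F_m(X)$ for every $c>1$ whenever $m_j\ge r_j$ for all $j$, for instance when $m_j=r_j+j$.*

*(b) Suppose that **D2** holds. Then the Bellman equation has exactly one solution in $F_m(X)$.*

*In both cases, $T^n\mathbf 0$ converges to the solution uniformly on every $K_j$.*

**Proof:** In view of Lemma 1, we need only check the conditions in Proposition 1.

(a) Here $k=0$, so $R_j\le r_j/(1-\beta)$, and the limit condition in (ii) holds for every $v\in F(X)$. If $m_j\ge r_j$, then $\|v^*\|_j/\omega_j\le c^{-j}/(1-\beta)$, which is summable.

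(b) Here $k=1$ and $\beta\omega_{j+1}\le\gamma\omega_j$, so $\beta^n/\omega_j\le\gamma^n/\omega_{j+n}$. Thus every $\phi\in M_m(X)$ satisfies
$$\sum_{j=1}^\infty\frac1{\omega_j}\sum_{n=0}^\infty\beta^n\|\phi\|_{j+n}
\le\sum_{n=0}^\infty\gamma^n\sum_{j=1}^\infty\frac{\|\phi\|_{j+n}}{\omega_{j+n}}
\le\frac1{1-\gamma}\sum_{i=1}^\infty\frac{\|\phi\|_i}{\omega_i}<\infty. \tag{5}$$
Take $\phi=h$. Since $\|T\mathbf 0\|_j\le\|h\|_j$, we obtain $\sum_jR_j/\omega_j<\infty$. So (i) gives a solution $v^*$, and it lies in $F_m(X)$.

Now take $\phi=v$, where $v\in F_m(X)$ is any solution. Each inner series on the left of (5) converges, so its terms tend to zero. By (ii), $v=v^*$. □

**Remark 1:** Each of the following routes to Theorem 1 needs the facts in Lemma 1. Each also contains, inside the fixed point theorem it invokes, a convergence proof for successive approximations. They require further steps as well.

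- Matkowski and Nowak (2011) need the completeness of $F_m(X)$ in the norm $\sum_j\|v\|_j/\omega_j$ and two contraction theorems for it. They also rescale $u$ and verify the invariance of two different sets.
- The theorem of Martins-da-Rocha and Vailakis (2010) starts from a bounded, complete, invariant set of functions whose diameters satisfy a decay condition. This set must be constructed, and uniqueness must then be extended beyond it.
- Rincón-Zapatero (2019) imposes six conditions involving an auxiliary operator and proves that a suitable set is invariant (Lemma 2.4). He obtains a unique fixed point in that set (Theorem 2.5) and extends uniqueness in a further step (Theorem 2.6). His Proposition 2.7 is a geometric series test similar to (5).
- One can apply Banach's principle with the weighted supremum norm $\sup_j\|v\|_j/\omega_j$, after checking completeness. This shows only that $\|v^*\|_j/\omega_j$ is bounded, so the summability in (b) must still be proved.

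In the proof above, each solution is compared directly with the iterates of $\mathbf 0$. This is why no bounded invariant set is needed.

The parameters $c$ and $m$ enter the proof of (b) only through (5), so they can be removed. The summability condition in the next statement is a special case of condition (VI) in Rincón-Zapatero (2019).

**Corollary 1:** *Assume **A1–A5**, either **C1** or **C2**, condition (3) with $k=1$, and $\sum_j\beta^jr_j<\infty$. Then the Bellman equation has exactly one solution $v\in F(X)$ such that $\beta^j\|v\|_j\to0$.*

**Proof:** We have $\beta^jR_j\le\sum_{i\ge j}\beta^ir_i\to0$, so Proposition 1(i) gives such a solution. Any such solution satisfies $\beta^n\|v\|_{j+n}=\beta^{-j}\beta^{j+n}\|v\|_{j+n}\to0$, so (ii) gives uniqueness. □

Example 1 satisfies these assumptions. It shows that the condition $\beta^j\|v\|_j\to0$ cannot be weakened to boundedness.

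## 5. Extensions to semicontinuous returns and σ-compact action sets

Proposition 1 and the proof of Theorem 1 do not depend on which admissible set is used. To obtain the extensions in Section 5 of Matkowski and Nowak, it is therefore enough to repeat the regularity check in Lemma 1.

**C3:** Condition **C1** holds, except that $u$ is only upper semicontinuous.

**Proposition 2:** *Theorem 1 holds under **C3** if $F(X)$ is the set of upper semicontinuous members of $M(X)$. In part (a), the finiteness of the $r_j$ must be assumed.*

**Proof:** This set is admissible, since locally uniform limits preserve upper semicontinuity. Let $v\in F(X)$, and take $i$ and the continuous function $\chi$ from the proof of Lemma 1. With $d$ the metric of $X$, the Lipschitz functions
$$v_n(y):=\max_{z\in K_i}\big(v(z)-n\,d(y,z)\big)$$
decrease to $v$ on $K_i$. Hence $\int\chi v\,dq=\inf_n\int\chi v_n\,dq$ is upper semicontinuous on $C$. As before, it follows that $Lv$ is upper semicontinuous. So the supremum in (4) is attained, and $Tv$ is upper semicontinuous by Berge's theorem. □

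**Remark 2:** The finiteness assumption cannot be omitted here. Take $X=[0,\infty)$, $K_j=[0,j]$ and a single action. Let $q$ be the uniform distribution on $[0,1]$, and put $u(0)=0$ and $u(x)=-1/x$ for $x>0$. A real-valued solution would differ from $u$ by a constant. Its integral would then be $-\infty$, contradicting the equation.

**C4** (replacing **A2**): $X$ and $Y$ are Borel subsets of Polish spaces, with their Borel $\sigma$-algebras. The graph $C$ is Borel, and each $A(x)$ is nonempty and $\sigma$-compact. The transition probability is as in **C2**, and each $u(x,\cdot)$ is upper semicontinuous.

**Proposition 3:** *Theorem 1 holds under **C4** with $F(X)=M(X)$. In part (a), the finiteness of the $r_j$ must be assumed. The supremum in (4) need not be attained.*

**Proof:** By the argument given for **C2**, $Lv$ is Borel on $C$ and upper semicontinuous in $a$. For real $t$, the Borel set $\{Lv>t\}=\bigcup_n\{Lv\ge t+1/n\}$ therefore has $\sigma$-compact sections. The Arsenin–Kunugui theorem states that a Borel set with $\sigma$-compact sections in a product of Polish spaces has a Borel projection (Kechris, 1995, Theorem 18.18). Here the projection is $\{Tv>t\}$, so $Tv$ is Borel. □

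## 6. Applications to one-sector stochastic growth

We finish with the two growth models of Matkowski and Nowak. Capital lies in $X=[0,\infty)$, consumption lies in $A(x)=[0,x]$, and $u(x,a)=U(a)$ for a continuous real function $U$ on $X$. The shocks $\xi_t$ are independent and identically distributed in $[0,z]$, where $z>0$. In both examples, the continuity of $q$ required by **C1** follows from dominated convergence.

**Example 2:** (*Multiplicative shocks*) Let $x_{t+1}=f(x_t-a_t)\xi_t$, where $f:X\to X$ is continuous and nondecreasing, and $f(y)/y\to0$ as $y\to\infty$. Choose $y_0>0$ such that $zf(y)\le y$ for $y\ge y_0$. The sets $K_j=[0,y_0+j]$ satisfy **D1**. By Theorem 1(a), the Bellman equation has exactly one continuous solution, whatever the growth of $U$.

**Example 3:** (*Additive shocks*) Let $x_{t+1}=(1+\rho)(x_t-a_t)+\xi_t$ with $\rho>0$. Put
$$K_j=[0,b_j],\qquad b_j:=\frac z\rho\big((1+\rho)^j-1\big).$$
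Since $b_{j+1}=(1+\rho)b_j+z$, condition (3) holds with $k=1$. If $\sum_j\beta^j\max_{[0,b_j]}|U|<\infty$, Corollary 1 gives exactly one continuous solution with $\beta^j\|v\|_j\to0$. For $U(a)=a^\sigma$ with $0<\sigma<1$, this series converges precisely when $\beta(1+\rho)^\sigma<1$.
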